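# Validating Observational Studies with Experimental Data, Without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Large observational studies give detailed estimates of heterogeneous treatment effects, but hidden confounding may bias them. Fawkes et al. (2025) proved that a randomised trial can falsify such estimates but cannot validate them, and concluded that validation requires a smooth correction function. We show that a qualitative condition on treatment choice can replace smoothness: measured by outcome ranks, the treatments people receive are no worse for them than random assignment. The condition holds under rank similarity and under Roy-type self-selection, and it leaves the correction function unrestricted. It lets a trial whose size does not depend on the covariate dimension certify that an estimate is within $\gamma$ of the truth for all but a fraction $p$ of the population.

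We find the minimax threshold for this task up to universal constants. Validation is possible if and only if

$$\sqrt{\log(1/\alpha)/(\delta n)}+h^2+\eta\ \lesssim\ \kappa p\gamma^2 .$$

Here $n$ is the trial size, $\alpha$ the error probability, $\delta$ and $\kappa$ the overlap in the two studies, $h$ the error in modelling the observational distribution, and $\eta$ the permitted violation of the condition. We also obtain finite-sample upper confidence bounds on the error of bias-corrected estimates, on policy regret, and on quantiles of a sensitivity parameter.

## 1 INTRODUCTION

Randomised trials are rarely large enough to estimate how a treatment effect varies with many covariates. Observational studies often are, but they may be confounded. It is natural to hope that one can estimate from the observational study and use the trial to check the answer.

Existing checks mostly run in one direction. They can reject an observational estimate (Hussain et al., 2023; Cui and Yang, 2026) or bound its confounding from below (De Bartolomeis et al., 2024). Fawkes et al. (2025) explained why: without further assumptions, no test can confirm that the bias is small. Their remedy is to assume that the bias is smooth in the covariates. That assumption concerns the very function about which we know least. It also brings back the curse of dimensionality, since detecting an $s$-smooth bias of size $\gamma$ in $d$ dimensions takes order $\gamma^{-2-d/(2s)}$ observations (Ingster and Suslina, 2003).

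We take a different route, based on the following comparison. Take a trial participant and two observational patients with the same covariates and treatment. Without confounding, the participant has the worst of the three outcomes with probability $1/3$. We show that if treatment choice is not harmful in a rank sense, then confounding *of either sign* raises this probability, once it is averaged over the arms with the observational propensities. Biases at different covariate values therefore cannot cancel, and one average over the trial bounds all of them.

Our contributions are:

- A model-free matching test that validates an observational study with a dimension-free trial size and no smoothness (Theorem 3.2).
- The minimax threshold for validating a fitted model, sharp up to universal constants in all parameters (Theorem 3.4).
- A converse showing that a comparison with random assignment permits validation exactly when it is strictly risk averse (Proposition 3.5).
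- Upper confidence bounds on confounding strength for binary outcomes (Theorem 3.6), and on estimation error and policy regret (Corollary 4.2).

## 2 BACKGROUND AND NOTATION

### 2.1 Notation

The covariates $X\in\mathbb R^d$ have a Lebesgue density, the treatment is $T\in\{0,1\}$, and the outcome is $Y=Y(T)$. Except in Section 3.4, the potential outcomes lie in $[0,1]$, larger values are better, and the conditional distribution functions

$$F_t(y\mid x)=P(Y(t)\le y\mid X=x)$$

are continuous in $y\in\mathbb R$. Their dependence on $x$ need only be measurable.

A *causal model* $P$ specifies the observational law of $(X,T,Y(0),Y(1))$. We write $Q(t,dy\mid x)$ for the observational law of $(T,Y)$ given $X=x$. It factors as $e_t(x)\,G_t(dy\mid x)$, where $e_t$ is the propensity and $G_t$ is the outcome distribution among those who received $t$. The study is *unconfounded* if $G_t=F_t$ for both $t$. The conditional average treatment effect (CATE), the observational contrast and the correction function are

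$$\tau=\int_0^1(F_0-F_1)\,dy,\qquad \omega_o=\int_0^1(G_0-G_1)\,dy,\qquad \Delta=\tau-\omega_o .$$

We observe $n_o$ i.i.d. observational records and an independent trial of $n$ i.i.d. participants. As in Fawkes et al. (2025), both studies share the same $F_t$, and the trial assigns $t$ with known probability $\pi_t(x)\ge\delta$.

The trial's covariate law $P_X$ is absolutely continuous with respect to the observational one. Averages over $X$ are taken under $P_X$ unless stated otherwise, and $\mathbb E_o$ draws $(T,Y)$ from $Q(\cdot\mid X)$.

### 2.2 Objectives and Assumptions

To *validate* at tolerance $(\gamma,p)\in(0,1]^2$ is to reject the null hypothesis

$$P_X(|\Delta(X)|>\gamma)\ge p. \tag{1}$$

Fawkes et al. (2025) ask for a bound that holds almost surely. That remains impossible under our assumption, so an exceptional fraction $p$ is needed. Allowing it does not help by itself, since (1) is still untestable without assumptions. Both facts follow from Appendix D.2.

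Let $V_t=F_t(Y(t)\mid X)$ be a person's rank under treatment $t$ among people with the same covariates. Let $V=V_T$ be the rank actually realised. Under random assignment, $V$ is uniform on $[0,1]$ given $X$. Define

$$m_x(v)=\mathbb E_o[(v-V)_+\mid X=x]-v^2/2 .$$

**Assumption 2.1 (No harmful selection).** For almost every $x$, $m_x(v)\le0$ for all $v\in[0,1]$.

Equivalently, $V$ dominates the uniform distribution in second-order stochastic dominance. Anyone with an increasing concave utility of rank would weakly prefer the observational assignment mechanism to a coin toss. We measure harmful and beneficial selection, respectively, by

$$\eta^-(P)=\mathbb E\sup_v m_X(v),\qquad \eta^+(P)=\mathbb E\sup_v\,(-m_X(v)).$$

Both are nonnegative, and the assumption says that $\eta^-(P)=0$.

**Proposition 2.2.**

*(a) If $V_0$ and $V_1$ have the same law given $(X,T)$, then $\eta^-=\eta^+=0$.*

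*(b) If $P(T=1\mid X,Y(0),Y(1))$ is nondecreasing in $Y(1)$ and nonincreasing in $Y(0)$, then $\eta^-=0$, whatever the joint law of the potential outcomes.*

*(c) Fix any $Q$ with $0<e_1<1$ and continuous $G_t$, and let $\mu_t$ be the mean of $G_t$. Every measurable function lying strictly between $e_1\mu_1-e_0\mu_0-e_1$ and $e_1\mu_1-e_0\mu_0+e_0$ is the CATE of a model that produces $Q$ and has $V_0=V_1$.*

Part (a) is rank similarity (Chernozhukov and Hansen, 2005). It covers, for example, $Y(t)=f_t(X)+g(X,U)$ with any hidden vector $U$ and any treatment rule. Part (b) is self-selection on gains in the manner of Roy (1951). The limits in part (c) are the assumption-free bounds of Manski (1990). So the assumption says nothing about the sign, size or regularity of $\Delta$.

### 2.3 Related work on validation

Kallus et al. (2018) correct observational estimates under a parametric model for $\Delta$, and Fawkes et al. (2025) use a Gaussian process. The goodness-of-fit test of Cui and Yang (2026) and the calibration error of Xu and Yadlowsky (2022) compare group averages, so they miss errors that cancel within groups. Barber (2020) and Shah and Peters (2020) show that such cancellation defeats distribution-free inference. Our lower bounds use a mixing argument of the kind used by Barber.

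Rank restrictions are usually imposed to obtain identification, with instruments (Chernozhukov and Hansen, 2005) or with short-term experimental outcomes (Athey et al., 2020). Here the trial already identifies the CATE, and the restriction serves to make uniform inference possible. We know of no earlier use of this kind.

Our starting identity is the one behind the two-sample test of Lehmann (1951). The use of second moments across environments has a precedent for linear models in Rothenhäusler et al. (2019). The radius $n^{-1/4}$ obtained below is also that of honest confidence balls in Gaussian regression with *known* variance (Li, 1989; Baraud, 2004). In our setting, a confounded study supplies the analogue of that knowledge.

## 3 VALIDATING OBSERVATIONAL STUDIES WITHOUT SMOOTHNESS

### 3.1 The One-Third Rule

**Proposition 3.1.** *Under Assumption 2.1, for almost every $x$,*

$$\sum_t e_t\int(1-G_t)^2\,dF_t\ \ge\ \frac13+\sum_te_t\int(F_t-G_t)^2\,dG_t .$$

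*Equality holds under rank similarity.*

The left side is the probability described in the introduction. It is linear in $(F_0,F_1)$, so its average over $x$ can be estimated with one trial participant per covariate value. The right side measures confounding at $x$.

This gives a test that needs no model. Split the observational records into $3n$ blocks of size $\ell$ and give each trial participant three blocks. In each block, take the record whose covariates are nearest to the participant's. If exactly two of the three matches received the participant's treatment, set

$$S=\frac{\mathbf 1\{\text{the participant did worse than both of them}\}-1/3}{\pi_T(X)} .$$

Otherwise set $S=0$. Given an overlap bound $\kappa$, validate if the mean of $S$ is at most $\kappa^2p\gamma^3/16$.

**Theorem 3.2.** *Fix $P_X$ and any observational law of $(X,T,Y)$ with $e_0,e_1\ge\kappa$. There is an $\ell_0$, depending only on these two laws and on $(\kappa,\gamma,p)$, such that the following holds whenever $\ell\ge\ell_0$ and*

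$$n\ge\frac{512\log(1/\alpha)}{(\delta\kappa^2p\gamma^3)^2}.$$

*For every causal model that produces this observational law and satisfies Assumption 2.1, the test validates with probability at most $\alpha$ if (1) holds. It validates with probability at least $1-\alpha$ if the study is unconfounded.*

The dimension and the irregularity of $Q$ affect only the number of observational records. The irregularity of $\Delta$ affects neither sample size.

### 3.2 Setting the Testing Problem for a Fitted Model

Usually one wants to validate a particular estimate, which may already include a bias correction. Let $\hat P$ be a fitted conditional law of $(T,Y(0),Y(1))$ given $X$, obtained from separate data. It induces $\hat Q$, continuous $\hat F_t$, and a CATE estimate $\hat\tau$. Put $\hat\Delta=\tau-\hat\tau$.

We require overlap in the fitted model. For some $\kappa>0$ and functions $\lambda_t\le1$,

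$$\kappa\,\hat F_t(dy\mid x)\ \le\ \hat Q(t,dy\mid x)\ \le\ \lambda_t(x)\,\hat F_t(dy\mid x). \tag{2}$$

This involves only known objects, and $\lambda_t=1$ is always allowed. An uncorrected analysis has $\hat F_t=\hat G_t$ and $\lambda_t=\hat e_t$, and then (2) just says $\hat e_t\ge\kappa$.

Define

$$H(P)^2=\mathbb E\sum_t\int\Big(\sqrt{d\hat Q}-\sqrt{dQ}\Big)^2,\qquad Z(P)^2=\mathbb E\sum_t\lambda_t\,\|F_t-\hat F_t\|_\infty^2 .$$

The Hellinger distance $H$ measures how well the *observable* distribution has been fitted, and it is unaffected by confounding. The quantity $Z$ measures causal error.

**Definition 3.3.** A test has *level $\alpha$ at $(\gamma,p,h,\eta)$* if it validates with probability at most $\alpha$ under every $P$ with

$$H(P)\le h,\qquad \eta^-(P)\le\eta,\qquad P_X(|\hat\Delta(X)|>\gamma)\ge p .$$

In this problem the test sees the trial and $n_o\ge n$ held-out observational records with covariate law $P_X$. Such records are available if the studies sample the same population, or by rejection sampling if the covariate density ratio is known and bounded.

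### 3.3 Limits on Testing

In the *reference model*, $X$, $T\sim\mathrm{Ber}(\kappa)$ and $Y(0)=Y(1)\sim\mathrm{Unif}[0,1]$ are independent.

**Theorem 3.4.** *Let $\varepsilon=\sqrt{\log(1/\alpha)/(\delta n)}$ and $\rho=\kappa p\gamma^2$.*

*(a) Suppose that $\varepsilon+h^2+\eta\le10^{-4}\rho$. For every fitted model satisfying (2), the test of Section 4.1 has level $\alpha$. It validates with probability at least $1-\alpha$ under every $P$ with*

$$H(P)^2+Z(P)^2+\eta^+(P)\le10^{-4}\rho .$$

*For an uncorrected analysis of an unconfounded study, $\eta^+=0$ and $Z\le2H$.*

*(b) Suppose that $\varepsilon+h^2+\eta\ge300\rho$, with $\kappa,\delta,p\le\frac12$, $\gamma\le\frac1{14}$ and $\alpha\le\frac18$. Let $\hat P$ be the reference model and $\pi_0\equiv\delta$. For any $P_X$ and any $n_o$, no level-$\alpha$ test has power $1-\alpha$ even at $P=\hat P$. If $h^2\ge49\rho$ or $\eta\ge10\rho$, the power is at most $\alpha$ for every $n$.*

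When $h^2+\eta$ is below the threshold, the minimax trial size is therefore

$$n\asymp\frac{\log(1/\alpha)}{\delta\,\kappa^2p^2\gamma^4}$$

in every dimension. Both studies are essential. The observational study alone cannot validate, by Proposition 2.2(c). The trial cannot validate without an accurate description of the observational distribution, by the condition on $h$.

There is a simple reason why second-order dominance appears. Consider covariate values that share the same $Q$, and suppose that the errors $F_t-G_t$ average to zero over them, so that they are hidden from the trial. Then $V=F_T(Y\mid X)$ is a mean-preserving spread of the uniform variable $G_T(Y\mid X)$. Confounding can hide only by making realised ranks riskier than those under random assignment. The next result shows that aversion to this risk is exactly what is needed.

**Proposition 3.5.** *Let $u\in C^2[0,1]$, and replace Assumption 2.1 by the single inequality $\mathbb E_o[u(V)\mid X]\ge\int_0^1u$. Suppose that $Q$ is known and $e_0,e_1\ge\kappa$.*

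*(a) If $u$ is strictly concave, there is a level-$\alpha$ test of (1) with power $1-\alpha$ at every unconfounded model. Its sample size depends only on $(u,\kappa,\delta,\gamma,p,\alpha)$.*

*(b) Otherwise there is a $\gamma>0$ such that, for every $p\le\frac12$ and every $n$, no level-$\alpha$ test of (1) has power above $\alpha$ at the reference model.*

### 3.4 Implications for Sensitivity Models

The same mechanism works for binary outcomes, with relative risks in place of ranks. In this subsection $Y=1$ is an adverse event and $Q$ is known. Let

$$\mu_t(x)=P(Y(t)=1\mid x,T=t),\qquad \nu_t(x)=P(Y(t)=1\mid x,T=1-t).$$

The ratios $\nu_t/\mu_t$ are standard sensitivity parameters (see Lu and Ding, 2023). Put

$$\Gamma(x)=\max_t\max\{\nu_t/\mu_t,\ \mu_t/\nu_t\},$$

which equals $1$ exactly when there is no confounding at $x$.

We assume that the relative risk of treatment is no worse among those who take it than among those who do not. That is, $\mu_1/\nu_0\le\nu_1/\mu_0$, or

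$$\nu_0\nu_1\ge\mu_0\mu_1. \tag{3}$$

**Theorem 3.6.** *Assume (3), $e_t\ge\kappa$ and $\mu_t\ge\mu_{\min}>0$. Compute from the trial*

$$\hat U=\frac1n\sum_{i=1}^n\frac{Y_i-\mu_{T_i}(X_i)}{\pi_{T_i}(X_i)\,e_{1-T_i}(X_i)\,\mu_{T_i}(X_i)}+\frac{1}{\delta\kappa\mu_{\min}}\sqrt{\frac{2\log(1/\alpha)}n}.$$

*With probability at least $1-\alpha$, simultaneously for all $g>1$,*

$$P_X(\Gamma(X)\ge g)\le\frac{\hat U}{\log g+1/g-1}.$$

*Without confounding, $\hat U=O_P(n^{-1/2})$. If relative risks are replaced by risk differences in (3), validation is impossible in general, even when the two risk differences are equal.*

Fawkes et al. (2025) rule out upper confidence bounds on the worst-case level of confounding. Under (3), every quantile of $\Gamma(X)$ below the maximum has such a bound.

## 4 RANK SCORES AND ERROR BOUNDS

### 4.1 The Score

To reach the optimal dependence on $\gamma$, we weight each rank by how much of the outcome scale lies near it. For a resolution $r>0$, define on $[0,1]$

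$$k_x(w)=1+\frac1{2r}\sum_t\int_0^1\mathbf 1\{|\hat F_t(y\mid x)-w|\le r\}\,dy,$$

$$\varphi_x(v)=\int_0^1(w-v)_+\,k_x(w)\,dw,\qquad \psi_x(v)=-\varphi_x'(v)=\int_v^1k_x(w)\,dw .$$

Since $\int_0^1k_x\le3$, both $\varphi_x$ and $\psi_x$ take values in $[0,3]$. The experimental and observational scores are

$$S^{\rm exp}(x,t,y)=\frac1{\pi_t(x)}\int\psi_x\big(\hat F_t(y'\mid x)\big)\Big(\mathbf 1\{y\le y'\}-\hat F_t(y'\mid x)\Big)\,\hat Q(t,dy'\mid x),$$

$$S^{\rm obs}(x,t,y)=\int_0^1\varphi_x(v)\,dv-\varphi_x\big(\hat F_t(y\mid x)\big).$$

Let $\hat\Theta_r$ be the trial mean of $S^{\rm exp}$ plus the held-out observational mean of $S^{\rm obs}$, and let $\Theta_r$ be its expectation. The second score removes the first-order effect of error in $\hat Q$.

The test in Theorem 3.4 validates when $\hat\Theta_{\gamma/4}\le\rho/128$.

### 4.2 Error Bounds

**Proposition 4.1.** *For every causal model $P$ and every $r>0$,*

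$$\frac{\kappa r}{8}\,\mathbb E\big(|\hat\Delta(X)|-2r\big)_+-39H^2-3\eta^-\ \le\ \Theta_r\ \le\ \frac92Z^2+39H^2+3\eta^+ .$$

*Each of $\hat\Theta_r-\Theta_r$ and $\Theta_r-\hat\Theta_r$ exceeds $6\varepsilon+2\varepsilon^2$ with probability at most $\alpha$.*

**Corollary 4.2.** *If $H(P)\le h$ and $\eta^-(P)\le\eta$, then with probability at least $1-\alpha$,*

$$\mathbb E|\tau(X)-\hat\tau(X)|\ \le\ 2r+\frac8{\kappa r}\Big(\hat\Theta_r+6\varepsilon+2\varepsilon^2+39h^2+3\eta\Big).$$

*The same quantity bounds the regret of treating when $\hat\tau(X)>0$, relative to the best of all measurable policies.*

Write $A=\varepsilon+h^2+\eta$ and take $r=\sqrt{A/\kappa}$. If $\varepsilon\le1$ and $Z^2+\eta^+=O(A)$, Proposition 4.1 shows that this bound is $O(\sqrt{A/\kappa})$ with probability at least $1-\alpha$. For $h=\eta=0$ it is of order $n^{-1/4}$.

One may therefore correct the observational model by any method, such as a Gaussian process fitted on a separate part of the trial, and then certify the result. The certificate remains valid if the Gaussian process assumption is wrong.

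## 5 CONCLUSION

A trial can validate an observational study without any smoothness of the correction function. It suffices that treatment choice is not harmful in rank and that the observational distribution is well estimated. The required trial size is then free of the dimension, and we have determined it up to universal constants.

The results have limits. Assumption 2.1 must be argued from subject knowledge, although Theorem 3.4 quantifies the cost of violating it. The guarantees concern the trial's covariate population. For a corrected model, a small certificate is guaranteed only when beneficial selection is also small. The cost $\gamma^{-4}$ is high, though unavoidable. We have not optimised the constants or evaluated the tests empirically.

## A Causal Assumptions

**Proof of Proposition 2.2.** Condition on $X=x$ and fix $v\in(0,1)$. Since $V_0$ is uniform,

$$P(V\le v)-v=P(V_1\le v,T=1)-P(V_0\le v,T=1).$$

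Under the hypothesis of (a) this is zero. So $V$ is uniform and $m_x\equiv0$.

For (b), rewrite the right side as $P(E_1,T=1)-P(E_0,T=1)$, where

$$E_1=\{V_1\le v<V_0\},\qquad E_0=\{V_0\le v<V_1\}.$$

These events have equal probability because both ranks are uniform. Let $y_t=\max\{y:F_t(y)\le v\}$, so that $V_t\le v$ if and only if $Y(t)\le y_t$. Let $c$ be the probability of treatment at $(Y(0),Y(1))=(y_0,y_1)$. By monotonicity, the probability of treatment is at most $c$ on $E_1$ and at least $c$ on $E_0$. Hence $P(V\le v)\le v$, and

$$m_x(v)=\int_0^v\big(P(V\le w)-w\big)\,dw\le0 .$$

For (c), draw $(T,Y)$ from $Q$ and define the missing potential outcome by $Y(1)=Y(0)^\theta$, with $\theta>0$. Then each $F_t$ is continuous, $V_0=V_1$, and

$$\tau=e_1\int(y-y^{1/\theta})\,dG_1+e_0\int(y^\theta-y)\,dG_0 .$$

This is continuous and strictly decreasing in $\theta$. It tends to the stated upper bound as $\theta\to0$ and to the lower bound as $\theta\to\infty$. Each target value thus determines a unique $\theta(x)$, which is measurable by monotonicity. ∎

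## B The One-Third Rule

**Proof of Proposition 3.1.** Let $F,G$ be continuous distribution functions, and write $\bar F=1-F$ and $\bar G=1-G$. Integration by parts gives $2\int\bar F\bar G\,dG=1-\int\bar G^2\,dF$. Also $\int\bar G^2\,dG=1/3$. Expanding the square gives Lehmann's identity,

$$\int(F-G)^2\,dG=\int\bar F^2\,dG+\int\bar G^2\,dF-\frac23 .$$

Apply it to $(F_t,G_t)$ and average with weights $e_t$. Since $(1-V)^2=2\int_0^1(v-V)_+\,dv$,

$$\sum_te_t\int\bar F_t^2\,dG_t=\mathbb E_o[(1-V)^2\mid X=x]=\frac13+2\int_0^1m_x(v)\,dv\le\frac13 .$$

This proves the inequality, with equality when $m_x\equiv0$. ∎

**Proof of Theorem 3.2.**

*Step 1: exact matches.* Condition on the participant's covariates $x$ and on the matches' covariates $x_1,x_2,x_3$. Write $Q_j=Q(\cdot\mid x_j)$. The conditional mean of $S$ is

$$\sum_t\sum_{j=1}^3Q_j(1-t,(0,1])\int\Big[\prod_{i\ne j}Q_i(t,(y,1])-\frac13\prod_{i\ne j}Q_i(t,(0,1])\Big]F_t(dy\mid x). \tag{4}$$

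If $x_1=x_2=x_3=x$, this equals

$$M(x)=3e_0e_1\sum_te_t\Big(\int\bar G_t^2\,dF_t-\frac13\Big).$$

Without confounding, $M(x)=0$.

In general, let $K_t=\|F_t-G_t\|_\infty$. Suppose that $F_t(y_0)-G_t(y_0)=K_t$, and put $v_0=G_t(y_0)$. By monotonicity,

$$F_t(G_t^{-1}(v))-v\ \ge\ v_0+K_t-v\qquad\text{for }v_0<v<v_0+K_t. \tag{5}$$

The case of a negative difference is symmetric. So $\int(F_t-G_t)^2\,dG_t\ge K_t^3/3$. Moreover $|\Delta|\le K_0+K_1$ and $e_0e_1\ge\kappa/2$. Proposition 3.1 now gives

$$M(x)\ge\frac{\kappa^2}2(K_0^3+K_1^3)\ge\frac{\kappa^2}8|\Delta(x)|^3 .$$

Under (1), therefore, $\mathbb EM(X)\ge\rho_0$, where $\rho_0=\kappa^2p\gamma^3/8$.

*Step 2: inexact matches.* Let $q(x)$ be the pair of functions $y\mapsto Q(t,(y,1]\mid x)$, $t=0,1$. This is a bounded measurable map into the separable space $C[0,1]^2$ with the supremum norm. Let $X'$ be the nearest neighbour of $X$ in a block, and set $\beta_\ell=\mathbb E\|q(X')-q(X)\|$.

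Each product in (4) has three factors in $[0,1]$. Replacing every $x_j$ by $x$ changes it by at most $\sum_j\|q(x_j)-q(x)\|$. The absolute coefficients of these products sum to $8$, so

$$|\mathbb ES-\mathbb EM(X)|\le24\beta_\ell .$$

We claim that $\beta_\ell\to0$. First let $X$ have the observational covariate law. Stone's lemma (Györfi et al., 2002, Lemma 6.3) states that $\mathbb Ef(X')\le c_d\,\mathbb Ef(X)$ for measurable $f\ge0$ when distance ties have probability zero. So for any bounded continuous $\tilde q$,

$$\mathbb E\|q(X')-q(X)\|\le(1+c_d)\,\mathbb E\|q(X)-\tilde q(X)\|+\mathbb E\|\tilde q(X')-\tilde q(X)\| .$$

The first term can be made arbitrarily small, as such maps are dense in $L^1$. The second tends to zero because $X'\to X$ in probability. Thus the bounded function $x\mapsto\mathbb E[\|q(X')-q(X)\|\mid X=x]$ tends to zero in observational probability. By absolute continuity it also does so under $P_X$, which proves the claim.

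*Step 3: concentration.* Choose $\ell_0$ so that $24\beta_\ell\le\rho_0/4$ for all $\ell\ge\ell_0$. This choice involves only observable laws. Then $\mathbb ES\ge3\rho_0/4$ under (1), and $\mathbb ES\le\rho_0/4$ without confounding. The threshold is $\rho_0/2$, and the scores are i.i.d. in an interval of length $1/\delta$. Hoeffding's inequality bounds each error probability by $\exp(-n\delta^2\rho_0^2/8)\le\alpha$. ∎

## C Rank Scores

**Proof of Proposition 4.1.** Regard $V=F_T(Y\mid X)$ and $\hat V=\hat F_T(Y\mid X)$ as functions of $(X,T,Y)$. Let $\hat{\mathbb E}$ draw $(T,Y)$ from $\hat Q(\cdot\mid X)$. By Taylor's formula, the Bregman divergence of $\varphi_x$ is

$$B_x(z,v)=\varphi_x(z)-\varphi_x(v)+\psi_x(v)(z-v)=\int_{z\wedge v}^{z\vee v}|z-w|\,k_x(w)\,dw. \tag{6}$$

Since $k_x\ge1$, we have $B_x(z,v)\ge(z-v)^2/2$. Put $D=\hat{\mathbb E}B_X(V,\hat V)$.

*Step 1: $\Theta_r$ is comparable to $D$.* By randomisation, the mean of $S^{\rm exp}$ is $\hat{\mathbb E}[\psi_X(\hat V)(V-\hat V)]$. With $f=\varphi_X(V)-\varphi_X(\hat V)$, it follows that

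$$\Theta_r=D+(\mathbb E_o-\hat{\mathbb E})f+\Lambda,\qquad \Lambda=\mathbb E\int_0^1\varphi_X-\mathbb E_o\varphi_X(V). \tag{7}$$

By the definition of $\varphi_x$, we have $\Lambda=-\mathbb E\int_0^1k_X(w)m_X(w)\,dw$. Hence $-3\eta^-\le\Lambda\le3\eta^+$.

Let $\xi$ and $\hat\xi$ be densities, with respect to a common measure, of the two laws of $(X,T,Y)$ underlying $\mathbb E_o$ and $\hat{\mathbb E}$. Then

$$\xi-\hat\xi=2\hat\xi^{1/2}\big(\xi^{1/2}-\hat\xi^{1/2}\big)+\big(\xi^{1/2}-\hat\xi^{1/2}\big)^2 .$$

Also $|f|\le3$ and $f^2\le9(V-\hat V)^2\le18B_X(V,\hat V)$. By Cauchy–Schwarz,

$$|(\mathbb E_o-\hat{\mathbb E})f|\le2H\sqrt{18D}+3H^2\le D/2+39H^2 .$$

Substituting in (7),

$$D/2-39H^2-3\eta^-\ \le\ \Theta_r\ \le\ 3D/2+39H^2+3\eta^+. \tag{8}$$

*Step 2: a lower bound on $D$.* Fix $x$ and $t$. Let $z(v)=F_t(\hat F_t^{-1}(v))$ and $I_t=\int_0^1B_x(z(v),v)\,dv$. Since $\hat F_t$ is continuous, $I_t=\int B_x(F_t,\hat F_t)\,d\hat F_t$. So (2) gives

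$$\kappa\,\mathbb E\sum_tI_t\ \le\ D\ \le\ \mathbb E\sum_t\lambda_tI_t. \tag{9}$$

In (6), keep only the term of $k_x$ that belongs to arm $t$. Writing $v_y=\hat F_t(y)$,

$$I_t\ge\frac1{2r}\int_0^1\!\!\iint|z(v)-w|\,\mathbf 1\{w\text{ lies between }v\text{ and }z(v),\ |w-v_y|\le r\}\,dw\,dv\,dy .$$

Fix $y$ and put $j=F_t(y)-\hat F_t(y)$.

- If $j>r$, consider the triangle $v_y<v<w<v_y+r$. There $\hat F_t^{-1}(v)\ge y$, so $z(v)\ge v_y+j>w$.
- If $j<-r$, consider the triangle $v_y-r<w<v<v_y$. There $\hat F_t^{-1}(v)\le y$, so $z(v)\le v_y+j<w$.

In either case the triangle lies in $[0,1]^2$ and has area $r^2/2$, and the integrand on it is at least $|j|-r$. Therefore

$$I_t\ge\frac r4\int_0^1\big(|F_t-\hat F_t|-r\big)_+\,dy .$$

Since $|\hat\Delta|\le\sum_t\int_0^1|F_t-\hat F_t|\,dy$, inequality (9) gives

$$D\ge\frac{\kappa r}4\,\mathbb E\big(|\hat\Delta|-2r\big)_+ .$$

*Step 3: an upper bound on $D$.* Let $K=\|F_t-\hat F_t\|_\infty$. If $w$ lies between $v$ and $z(v)$, then $|z(v)-w|\le K-|v-w|$. Hence

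$$I_t\le\int_0^1k_x(w)\int_{\mathbb R}(K-|v-w|)_+\,dv\,dw\le3K^2 .$$

By (9), $D\le3Z^2$. Inserting Steps 2 and 3 into (8) proves the bounds on $\Theta_r$.

*Step 4: concentration.* We have $|S^{\rm exp}|\le3\hat e_T/\pi_T\le3/\delta$. Its second moment is at most $9\,\mathbb E\sum_t\hat e_t^2/\pi_t\le9/\delta$. Also $|S^{\rm obs}|\le3$ and $n_o\ge n$. So $\hat\Theta_r-\Theta_r$ is a sum of independent centred terms, each bounded by $c=6/(\delta n)$, with total variance at most $\sigma^2=18/(\delta n)$.

By Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10), such a sum exceeds $\sqrt{2\sigma^2L}+cL/3$ with probability at most $e^{-L}$. The same holds for its negative. With $L=\log(1/\alpha)$, this threshold is $6\varepsilon+2\varepsilon^2$. ∎

**Proof of Corollary 4.2.** Use $|\hat\Delta|\le2r+(|\hat\Delta|-2r)_+$ and Proposition 4.1. The regret equals $\mathbb E\big[|\tau|\,\mathbf 1\{\mathbf 1\{\tau>0\}\ne\mathbf 1\{\hat\tau>0\}\}\big]$, and $|\tau|\le|\hat\Delta|$ wherever the two decisions differ. ∎

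## D Limits on Testing

### D.1 The Upper Bound

**Proof of Theorem 3.4(a).** Take $r=\gamma/4$. Since $\varepsilon\le1$, the deviation in Proposition 4.1 is at most $8\varepsilon$.

Under the null, $\mathbb E(|\hat\Delta|-2r)_+\ge p\gamma/2$. So with probability at least $1-\alpha$,

$$\hat\Theta_r\ge\rho/64-39h^2-3\eta-8\varepsilon\ge(1/64-0.0039)\rho>\rho/128 .$$

Under the stated alternative, with probability at least $1-\alpha$,

$$\hat\Theta_r\le39(Z^2+H^2+\eta^+)+8\varepsilon\le0.0047\rho<\rho/128 .$$

For the last claim, $F_t=G_t$ makes $V$ uniform, so $\eta^+=0$. Let $g_t,\hat g_t$ be densities of $G_t,\hat G_t$ with respect to a common measure. Hellinger distance dominates total variation, so

$$\sqrt{\hat e_t}\,\|G_t-\hat G_t\|_\infty\le\sqrt{\hat e_t}\,\big\|\sqrt{\hat g_t}-\sqrt{g_t}\big\|_2\le\big\|\sqrt{\hat e_t\hat g_t}-\sqrt{e_tg_t}\big\|_2+\big|\sqrt{\hat e_t}-\sqrt{e_t}\big| .$$

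By the reverse triangle inequality, the last term is at most the one before it. Squaring, summing over $t$ and averaging over $X$ gives $Z^2\le4H^2$. ∎

### D.2 The Lower Bounds

Let $R_0,R_+,R_-$ be laws of $(T,Y(0),Y(1))$, and let $p\le\frac12$. A *patchwork* is a model whose conditional law at $x$ is $R_{\sigma(x)}$, where $\sigma$ is measurable and $p\le P_X(\sigma(X)\ne0)\le3p$. Let $\bar P$ be the model whose conditional law at every $x$ is $(1-2p)R_0+pR_++pR_-$.

**Lemma D.1.** *A test that validates with probability at most $\alpha$ under every patchwork also does so under $\bar P$.*

*Proof.* Partition the covariate space into $N$ cells of equal probability. Label the cells independently with $0,+,-$, using probabilities $1-2p,p,p$. By the law of large numbers, the resulting model is a patchwork with probability tending to one as $N\to\infty$.

The $n+n_o$ observations fall in distinct cells except with probability at most $(n+n_o)^2/N$. Given covariates in distinct cells, the labels of the observations are independent, so the data have the same conditional law as under $\bar P$. Average the probability of validation over the labels and let $N\to\infty$. ∎

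**Proof of Theorem 3.4(b).** Let $R_0$ be the reference law, so that $\hat\tau=0$. For $\sigma=\pm1$, put

$$a=7\gamma\le\tfrac12,\qquad b(y)=y(1-y),\qquad f_\sigma(y)=y+\sigma ab(y).$$

Each $f_\sigma$ is an increasing bijection of $[0,1]$. We give three constructions of $R_\pm$. In each, the CATE of $R_\sigma$ is $-\sigma a/6$, whose magnitude exceeds $\gamma$. So every patchwork has $P_X(|\hat\Delta|>\gamma)\ge p$.

*(i) Trial size.* Draw $(T,Y)$ as in the reference model, and define the missing outcome by $Y(0)=f_\sigma(Y(1))$. Ranks are preserved, so every patchwork has $H=\eta^-=0$. The marginals are

$$F_1(y)=\kappa y+(1-\kappa)f_\sigma(y),\qquad F_0(y)=(1-\kappa)y+\kappa f_\sigma^{-1}(y).$$

Since $\int f_\sigma+\int f_\sigma^{-1}=1$, the CATE is $-\sigma a/6$.

Under $\bar P$, the observational records and the treated arm of the trial have their reference laws. For the control arm, solving the quadratic gives

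$$(f_\sigma^{-1})'(y)=\big(1-2\sigma a(2y-1)+a^2\big)^{-1/2}=\sum_{j\ge0}L_j(2y-1)(\sigma a)^j .$$

Here $L_j$ are the Legendre polynomials, which satisfy $|L_j|\le1$ on $[-1,1]$. The odd terms cancel between the two signs. So the control-arm density under $\bar P$ differs from $1$ by at most

$$2p\kappa\,\frac{a^2}{1-a^2}\le131\rho .$$

Bounding Kullback–Leibler divergence by $\chi^2$-divergence, the two laws of the full data satisfy $\mathrm{KL}\le n\delta(131\rho)^2$.

The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. By Lemma D.1, level $\alpha$ and power $1-\alpha$ therefore require

$$n\delta(131\rho)^2\ge\log\frac1{4\alpha}\ge\frac13\log\frac1\alpha .$$

This implies $\varepsilon<227\rho$.

*(ii) Model error.* Let $T\sim\mathrm{Ber}(\kappa)$ be independent of the potential outcomes, with $Y(0)$ uniform and $Y(1)=f_\sigma^{-1}(Y(0))$. Every patchwork is unconfounded, so $\eta^-=0$. Using $(\sqrt{1+z}-1)^2\le z^2$,

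$$H^2\le3p\kappa\int_0^1a^2(1-2y)^2\,dy=49\rho .$$

Under $\bar P$, both datasets have exactly their reference laws. If $h^2\ge49\rho$, Lemma D.1 bounds the power by $\alpha$.

*(iii) Harmful selection.* Draw $(T,Y)$ as in the reference model, so that $H=0$. Given $T$, draw the missing outcome independently of $Y$. Use the distribution function $y+\sigma ab(y)$ if $T=0$, and $y-\sigma ab(y)$ if $T=1$. Then

$$F_t(y)=y+\sigma a(t-\kappa)b(y),\qquad V=Y+\sigma a(T-\kappa)b(Y),\qquad \tau=-\sigma a\int_0^1b. \tag{10}$$

Again both datasets have their reference laws under $\bar P$.

Fix $v$, and for $|c|\le\frac12$ let $J(c)=\int_0^1(v-y-cb(y))_+\,dy$. If $y_c$ solves $y_c+cb(y_c)=v$, then

$$J'(c)=-\int_0^{y_c}b,\qquad J''(c)=\frac{b(y_c)^2}{1+cb'(y_c)}\le\frac18 .$$

The variable $T-\kappa$ is independent of $Y$, with mean zero and variance at most $\kappa$. By Taylor's theorem,

$$m_x(v)=\mathbb EJ\big(\sigma a(T-\kappa)\big)-J(0)\le\kappa a^2/16 .$$

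So every patchwork has $\eta^-\le3p\kappa a^2/16<10\rho$. If $\eta\ge10\rho$, Lemma D.1 bounds the power by $\alpha$.

Finally, if $\varepsilon+h^2+\eta\ge300\rho$, then $\varepsilon\ge227\rho$, $h^2\ge49\rho$ or $\eta\ge10\rho$. One of the three constructions then applies. ∎

These constructions also prove the two claims of Section 2.2. Letting $p\to0$ in (i) sends $\mathrm{KL}$ to zero, so almost-sure validation is impossible even under rank preservation. Construction (iii) shows that (1) is untestable without assumptions. In that construction the treated and the untreated have the same conditional average effect, so ruling out selection on *mean* gains would not suffice.

### D.3 Risk Aversion

**Proof of Proposition 3.5.** For (a), use $S^{\rm exp}$ with $\hat Q=Q$, $\hat F_t=G_t$, $\varphi_x=-u$ and $\psi_x=u'$. Let $B$ be the Bregman divergence of $-u$. The score is bounded by $\|u'\|_\infty/\delta$, and its mean is zero without confounding. In general $\hat V$ is uniform given $X$, so the mean is

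$$\mathbb E_oB(V,\hat V)+\mathbb E_ou(V)-\int_0^1u\ \ge\ \mathbb E_oB(V,\hat V).$$

By strict concavity and compactness, $\beta=\min\{B(z,v):|z-v|\ge\gamma/4\}$ is positive.

If $|\Delta(x)|>\gamma$, then $K_t>\gamma/2$ for some $t$. By (5), $|V-\hat V|\ge\gamma/4$ then has conditional probability at least $\kappa\gamma/4$. So under (1) the mean of the score is at least $p\kappa\gamma\beta/4$. Threshold the sample mean at half this value and apply Hoeffding's inequality.

For (b), either $u''>0$ somewhere, or $u$ is concave and affine on an interval. In both cases $u$ is convex on a nondegenerate closed interval $I$. Use construction (iii) with $a=\frac12$ and a nonzero $C^1$ function $b\ge0$ that is supported in the interior of $I$ and has $|b'|\le1$.

By (10), $\mathbb E[V\mid Y]=Y$. Moreover $V=Y$ when $Y\notin I$, and $V\in I$ when $Y\in I$, because each $F_t$ is increasing and fixes the endpoints of $I$. Jensen's inequality gives $\mathbb Eu(V)\ge\int_0^1u$. So every patchwork satisfies the assumed inequality and produces the reference $Q$. Take $\gamma=\frac14\int b$ and apply Lemma D.1. ∎

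## E Sensitivity Models

**Proof of Theorem 3.6.** Put $r_t=\nu_t/\mu_t$. By (3), both ratios are positive and $\log r_0+\log r_1\ge0$. The risk in trial arm $t$ is $e_t\mu_t+e_{1-t}\nu_t$. So the conditional mean of a summand of $\hat U$ is

$$\sum_t(r_t-1)\ \ge\ \sum_t(r_t-1-\log r_t)\ \ge\ \log\Gamma+1/\Gamma-1 .$$

For the last step, note that both terms of the middle sum are nonnegative and that some $r_t$ equals $\Gamma$ or $1/\Gamma$. The value $1/\Gamma$ contributes exactly the right side. The value $\Gamma$ contributes at least as much, because $\Gamma-1/\Gamma\ge2\log\Gamma$.

The summands are bounded in absolute value by $1/(\delta\kappa\mu_{\min})$. By Hoeffding's inequality, with probability at least $1-\alpha$,

$$\mathbb E\big[\log\Gamma(X)+1/\Gamma(X)-1\big]\le\hat U .$$

The function $g\mapsto\log g+1/g-1$ is nonnegative and increasing on $[1,\infty)$, so Markov's inequality gives the simultaneous bound. Without confounding the summands have mean zero, and $\hat U=O_P(n^{-1/2})$.

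For risk differences, take $e_t=\mu_t=\frac12$. For $\sigma\in\{0,\pm1\}$, let $R_\sigma$ have $\nu_1=\frac12+\sigma a$ and $\nu_0=\frac12-\sigma a$, where $0<a<\frac12$. The risk difference is $\sigma a$ among both the treated and the untreated. For $\sigma\ne0$ we have $\Gamma=1/(1-2a)$, which can be made arbitrarily large. Yet $\bar P$ generates the same data as the unconfounded model $R_0$.

By Lemma D.1, for any $g>1$ and $p\le\frac12$, no level-$\alpha$ test of the null $P_X(\Gamma(X)\ge g)\ge p$ has power above $\alpha$ at that model. ∎
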